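\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}

\newcommand{\sink}{u_{\mathrm{s}}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\bm{1}}

\begin{document}

\title{Hearing the Shape of a Data Collection Network from Its Sink\\ When Every Sensor Is a Source}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an inverse problem for the Data Collection Process, a discrete-time queueing network in which packets follow random walks on a weighted graph until they reach a sink. A packet carries only the time at which it was generated, and the sink records only how many packets of each age it receives in each time slot. We assume that every node other than the sink generates packets at a rate strictly between 0 and 1, and that the service discipline is known and is either random order or first-in-first-out. We prove that the law of the sink's record then determines the graph, the routing probabilities and the rates, up to renaming the nodes. This holds for every connected graph and every choice of weights. In the ergodic regime a single infinite record suffices. The statement is false if packets do not have to queue. We also show that identification can be slow: there are pairs of distinct ergodic networks with $n$ sensors that take $2^{\Omega(n)}$ time slots to tell apart.
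\end{abstract}

\section{Introduction}
\label{sec:intro}
We study what the sink of a sensor network can learn about the network from the timing of the data it collects. Our setting is the Data Collection Process of Gillani, Bagchi and Vyavahare~\cite{GBV}. Sensors placed at the nodes of a weighted undirected graph generate packets at random. In each time slot every sensor with a non-empty queue passes one packet to a random neighbor, and a packet leaves when it reaches the sink. It is shown in~\cite{GBV} that the stationary probabilities of the queues being occupied solve a Laplacian system of the graph, and Gillani and Bagchi~\cite{GB} built a distributed solver on this fact. We ask the reverse question: does the process, watched only at the sink, determine the Laplacian?

We let the sink see the age of each packet and nothing else. It does not know where a packet was generated, which neighbor delivered it, or how many sensors there are. This looks like too little. Take any $d$-regular graph on $n$ sensors, join every sensor to the sink, and give all sensors the same rate. Each transmission reaches the sink with probability $1/(d+1)$. If packets never had to wait, their ages would be independent geometric variables, and an expander would look exactly like a union of cliques. Only the delays that packets cause to each other can separate such graphs. We show that these delays always do: if every sensor is a source, then the law of the sink's record determines the whole network. We prove this both for the random-order service used in~\cite{GBV} and for first-in-first-out (FIFO) service. We also show that in the worst case the information appears only when $\Omega(n)$ packets are in the network together, which may take exponentially long.

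Inference from end-to-end measurements is the subject of network tomography~\cite{Castro} and of inverse queueing theory~\cite{BKV}. The closest work we know is that of Glynn and Mandjes~\cite{GM} on Jackson networks. Their records give the entry and exit \emph{nodes} of each customer as well as the two times. When every node has external arrivals and there are no self-transitions, they recover the network if every node is also an exit. With fewer exits they use customers who cross the network alone, and obtain identifiability under a rank condition, which holds for almost all service rates. Their service times are exponential, so neither result implies the other. Ours needs no node identities, no assumption on the exits and no genericity, and it covers examples like the one above, in which a packet traveling alone says nothing about the edges between sensors. Gupta et al.~\cite{GMRW} estimate the routing matrix of an infinite-server network from population counts. For a single random walk, Benjamini et al.~\cite{BKLRT} showed that the return times to a node do not determine the graph, or even its spectral gap, and asked whether an interacting system, the interchange process, reveals more. That a nonlinearity can help in an inverse problem is also known for wave equations~\cite{KLU}.

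The main difficulty is that the sensors have no names, so that every statistic available to the sink is symmetric in them. We overcome it with the fundamental theorem of symmetric polynomials. Conditioning on the number of packets generated in a slot produces an elementary symmetric polynomial. A signed combination of such conditionings therefore has the effect of loading the sensors with prescribed, distinct numbers of packets, in an unknown order. The loads then serve as names.

Section~\ref{sec:results} describes the model and states the results. Section~\ref{sec:symmetry} carries out the argument just sketched, and Section~\ref{sec:recover} uses it to read off the routing matrix. Section~\ref{sec:limits} proves the negative results, and Section~\ref{sec:concl} closes with some consequences and open questions.

\section{Main results}
\label{sec:results}
\subsection{The model: The Data Collection Process seen from the sink}
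Let $G=(V,E,w)$ be a finite connected undirected graph with positive edge weights and a sink $\sink\in V$. The nodes of $U=V\setminus\{\sink\}$ are called \emph{sensors}, and $n=|U|$. Sensors may have self-loops. We write $\deg(u)=\sum_v w_{uv}$ and $P_w[u,v]=w_{uv}/\deg(u)$. The \emph{routing matrix} $P$ is the restriction of $P_w$ to $U\times U$, and $b_u=P_w[u,\sink]=1-\sum_{v\in U}P[u,v]$. Each sensor $v$ has a rate $\lambda_v\in[0,1)$, which is $\beta\bm{J}(v)$ in the notation of~\cite{GBV}. We call $(G,\sink,\lambda)$ a \emph{network}, and say that it is \emph{fully sensing} if $0<\lambda_v<1$ for all $v\in U$.

The queues are initially empty. In each slot $t=1,2,\ldots$, every sensor $u$ with a non-empty queue selects one packet and sends it to $v$ with probability $P_w[u,v]$. These transmissions are simultaneous, and the packets sent to $\sink$ are collected. Then each sensor $v$ generates a packet with probability $\lambda_v$ and adds it to its queue. All these choices are independent. We denote by $Q_t(v)$ the queue size at $v$ at the end of slot $t$. We consider two \emph{disciplines} for selecting the packet. Under \emph{random order} it is uniform in the queue. Under \emph{FIFO} it is the one that joined the queue first, where packets joining in the same slot are ordered uniformly at random.

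\begin{definition}[The log]
For $1\le s<t$ let $N(s,t)$ be the number of packets generated in slot $s$ and collected in slot $t$. The \emph{log} is the array $\cN=(N(s,t))_{s<t}$, and $\cN_T$ is its restriction to $t\le T$.
\end{definition}

\begin{definition}[Equivalent networks]
Two networks are \emph{equivalent} if there is a bijection $\varphi:U\to U'$ such that $\lambda'_{\varphi(v)}=\lambda_v$ and $P'[\varphi(u),\varphi(v)]=P[u,v]$ for all $u,v\in U$.
\end{definition}

The relation $\deg(u)P[u,v]=\deg(v)P[v,u]$ fixes the ratios of the degrees within a component of $G-\sink$. So an equivalence is a graph isomorphism that preserves the sink and the rates, and preserves the weights up to one scale factor for each component of $G-\sink$. These factors have no effect on the process.

\subsection{The log determines a fully sensing network}
\begin{theorem}
\label{thm:main}
Consider two fully sensing networks, possibly with different numbers of sensors, that both use random order or both use FIFO. Their logs have the same law if and only if the networks are equivalent.
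\end{theorem}

The theorem does not assume that the queues are stable. When they are, as in the regime $\beta<\beta^*$ of~\cite{GBV}, the law can be replaced by one sample.

\begin{corollary}
\label{cor:main}
Fix one of the two disciplines.
\begin{enumerate}
\item There is a function of the log which, for every fully sensing network whose chain $\{Q_t\}$ is ergodic, is almost surely equal to the equivalence class of the network.
\item For every $n$ there is a finite $T(n)$ such that two fully sensing networks with at most $n$ sensors are equivalent whenever $\cN_{T(n)}$ has the same law in both.
\end{enumerate}
\end{corollary}

\subsection{Limits of identification}
The sink may have to listen for a long time, even on sparse unweighted graphs.

\begin{theorem}
\label{thm:lower}
There is an $\varepsilon>0$ such that for infinitely many $n$ there are two inequivalent, ergodic, fully sensing networks with $n$ sensors and the following properties. All weights are $1$, all sensors have degree at most $4$, all rates lie in $[\frac1{32n},\frac1{8n}]$, and under either discipline the laws of $\cN_T$ in the two networks are at total variation distance at most $T\,2^{-\varepsilon n}$, for every $T$.
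\end{theorem}

Finally, neither the assumption on the sources nor the time stamps can simply be dropped.

\begin{proposition}
\label{pro:needed}
Under either discipline:
\begin{enumerate}
\item There are two inequivalent networks, each with a single source, whose logs have the same law.
\item There are two inequivalent, ergodic, fully sensing networks with self-loops in which the stationary sequence of the numbers of packets collected per slot has the same law.
\end{enumerate}
\end{proposition}

\section{Breaking the symmetry between sensors}
\label{sec:symmetry}
In this section and the next we fix a discipline and two fully sensing networks whose logs have the same law. Quantities belonging to the second network carry a prime. We will show that the sensors can be matched so that the two networks respond in the same way to an open set of large initial loads.

\subsection{Conditioning on the input}
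Let $A_s$ be the number of packets generated in slot $s$. We call the slot \emph{full} if $A_s=n$. Put
\[
\theta_v=\frac{\lambda_v}{1-\lambda_v},\qquad c_v=\sum_{u\in U}P[u,v].
\]

\begin{lemma}
\label{lem:input}
Almost surely $A_s=\sum_t N(s,t)$ for all $s$. The two networks have the same number of sensors and the same multiset of rates.
\end{lemma}
\begin{proof}
At most $nt$ packets are present in slot $t$. Under random order a waiting packet is therefore selected in slot $t$ with conditional probability at least $1/(nt)$. These bounds have infinite sum, so every wait is almost surely finite. Under FIFO this is immediate. The successive positions of a packet form a random walk on $G$, so the packet is eventually collected. Hence the law of the log determines the polynomial $\E[z^{A_1}]=\prod_v(1-\lambda_v+\lambda_vz)$, whose degree is $n$ and whose roots are the numbers $-1/\theta_v$.
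\end{proof}

A \emph{schedule} is an event $\{A_1=k_1,\ldots,A_T=k_T\}$ with $k_s\in\{0,\ldots,n\}$. Every schedule has positive probability, and by Lemma~\ref{lem:input} the two logs have the same conditional law given any schedule. The conditioning does not affect the selection and routing choices, and the sets of sensors that generate in different slots remain independent. Given $A_s=k$, the indicator vector of this set has generating function
\begin{equation}
\label{eq:ek}
\frac{e_k(\theta z)}{e_k(\theta)},\qquad \theta z=(\theta_vz_v)_{v\in U},
\end{equation}
where $e_k$ is the $k$th elementary symmetric polynomial and $e_0=1$.

If all queues are non-empty at the start of a full slot, then each sensor sends one packet and generates one. Its queue therefore grows by the number of packets it receives. So, if the first $t+1$ slots are full,
\begin{equation}
\label{eq:growth}
Q_{t+1}(v)-1\ \text{ is a sum of $t$ i.i.d.\ variables with values in $[0,n]$ and mean $c_v$.}
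\end{equation}
Call $v$ \emph{lone} if $c_v=0$, that is, if its only neighbor is the sink. Lone sensors never build up a queue, and we dispose of them first.

\begin{lemma}
\label{lem:lone}
The lone sensors of the two networks have the same multiset of rates. After they are deleted, the two logs still have the same law.
\end{lemma}
\begin{proof}
Condition on the first $t$ slots being full, and consider $N(t+1,t+2)$. A packet generated at a lone sensor is always collected in the next slot. At any other sensor $Q_t(v)\to\infty$ in probability, by~\eqref{eq:growth}. So a packet generated there in slot $t+1$ is sent in slot $t+2$ with probability tending to $0$. Thus the conditional generating function of $N(t+1,t+2)$ tends to $\prod_{v\text{ lone}}(1-\lambda_v+\lambda_vz)$, which determines the rates of the lone sensors.

The log is the sum of two independent arrays, one from the lone sensors and one from the rest. The generating function of $\cN_T$ is thus a product of two non-zero polynomials. The first factor is the same in both networks, and we can cancel it.
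\end{proof}

From now until the proof of Theorem~\ref{thm:main} we assume that $n\ge1$ and that there are no lone sensors, so that all $c_v$ and $c'_v$ are positive. By Lemma~\ref{lem:input} we can name the sensors of each network $1,\ldots,n$ in such a way that $\theta=\theta'$ and $\theta_1\le\cdots\le\theta_n$.

\subsection{Signed combinations of schedules}
For $m\in\RR^n$ and a permutation $\sigma\in S_n$, let $\sigma m$ be the vector with coordinates $(\sigma m)_v=m_{\sigma(v)}$. For an integer vector $m$ write $z^m=\prod_vz_v^{m_v}$, and define a probability distribution on $S_n$ by
\[
\pi_m(\sigma)=\frac{\theta^{\sigma m}}{\sum_{\tau\in S_n}\theta^{\tau m}}.
\]
For $\bm{k}\in\{0,\ldots,n\}^L$, let $Y_{\bm k}$ be the vector of the numbers of packets generated at the sensors during $L$ slots, conditioned on the totals in these slots being $k_1,\ldots,k_L$.

\begin{lemma}
\label{lem:signed}
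There is a constant $C_0$, depending only on $n$ and $\theta$, with the following property. For every $L\ge1$ and $m\in\{0,\ldots,L\}^n$ there are real numbers $\alpha_{\bm k}$, depending only on $L$, $m$ and $\theta$, such that $\sum_{\bm k}|\alpha_{\bm k}|\le e^{C_0L}$ and, for every function $h$,
\begin{equation}
\label{eq:signed}
\sum_{\bm k\in\{0,\ldots,n\}^L}\alpha_{\bm k}\,\E[h(Y_{\bm k})]=\sum_{\sigma\in S_n}\pi_m(\sigma)\,h(\sigma m).
\end{equation}
\end{lemma}
\begin{proof}
The polynomial $f(z)=\sum_\sigma z^{\sigma m}$ is symmetric and has degree at most $L$ in each variable. Hence $f=g(e_1,\ldots,e_n)$ for a polynomial $g$ of total degree at most $L$. Indeed, the usual algorithm removes the lexicographically leading monomial $z^r$ by subtracting a multiple of $e_1^{r_1-r_2}e_2^{r_2-r_3}\cdots e_n^{r_n}$. This is a product of $r_1\le L$ factors, so it again has degree at most $L$ in each variable.

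We next bound the coefficients of $g$. Every point of the closed unit polydisc of $\mathbb{C}^n$ has the form $(e_1(z),\ldots,e_n(z))$, where $z_1,\ldots,z_n$ are the roots of a monic polynomial whose coefficients have modulus at most $1$. Such roots have modulus at most $2$, so $|g|\le n!\,2^{nL}$ on the polydisc. By Cauchy's estimate each coefficient of $g$ obeys the same bound, and there are at most $(L+1)^n\le2^{nL}$ of them. Padding the monomials of $g$ with factors $e_0$, we can write
\[
f=\sum_{\bm k}g_{\bm k}\prod_{j=1}^Le_{k_j},\qquad \sum_{\bm k}|g_{\bm k}|\le n!\,4^{nL}.
\]
Set $\alpha_{\bm k}=g_{\bm k}\prod_je_{k_j}(\theta)/f(\theta)$. By~\eqref{eq:ek},
\[
\sum_{\bm k}\alpha_{\bm k}\E[z^{Y_{\bm k}}]=\frac{f(\theta z)}{f(\theta)}=\sum_\sigma\pi_m(\sigma)z^{\sigma m},
\]
and comparing coefficients gives~\eqref{eq:signed}. The bound on $\sum|\alpha_{\bm k}|$ follows from $e_k(\theta)\le\prod_v(1+\theta_v)$ and $f(\theta)\ge n!\min\{1,\theta_1\}^{nL}$.
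\end{proof}

Lemma~\ref{lem:signed} controls how many packets each sensor generates, but not when. The timing has no effect on the final queue sizes as long as no queue empties. We will use a long run of full slots to make an empty queue so unlikely that even the factor $e^{C_0L}$ does not matter.

\subsection{The response to a large load}
Suppose that the network starts with queue vector $x$ and that all slots are full. Color the newly generated packets red. For a scale parameter $L$, let $R_L(t)$ be $1/L$ times the number of red packets collected in the first $\lfloor tL\rfloor$ slots. Under both disciplines the law of $R_L$ depends on the initial packets only through $x$.

\begin{lemma}
\label{lem:fluid}
There is a continuous function $F:(0,\infty)^n\times[0,\infty)\to\RR$ such that, if $L\to\infty$ and $x/L\to\xi\in(0,\infty)^n$, then $R_L(t)\to F(\xi,t)$ in probability for every $t\ge0$.
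\end{lemma}

We prove this in Section~\ref{sec:recover}, where we compute $F$ for each discipline. The sink can neither choose nor observe $x$. Nevertheless we have the following.

\begin{proposition}
\label{pro:match}
There is an integer $K$ for which the vectors $\zeta=(K+1)c-\one$ and $\zeta'=(K+1)c'-\one$ are positive and the following holds. After a renaming of the sensors of the second network that preserves the rates, there is a non-empty open set $O\subset(0,1)^n$ such that
\begin{equation}
\label{eq:match}
F(\zeta+\mu,t)=F'(\zeta'+\mu,t)\qquad\text{for all }\mu\in O\text{ and }t\ge0.
\end{equation}
\end{proposition}
\begin{proof}
Let $c_*$ be the smallest of all the $c_v$ and $c'_v$. Choose $K$ with $Kc_*\ge2$ and $Kc_*^2/(2n^2)\ge C_0+1$. Put
\[
\Delta=\{\mu:0<\mu_1<\cdots<\mu_n<1\},\qquad \Gamma=\{\sigma\in S_n:\theta_{\sigma(v)}=\theta_v\text{ for all }v\}.
\]
Fix $\mu\in\Delta$ and let $m_v=\lfloor L\mu_v\rfloor$. If $\sigma\in\Gamma$ then $\theta^{\sigma m}=\theta^m$. If $\sigma\notin\Gamma$ then $\sum_v\mu_{\sigma(v)}\log\theta_v<\sum_v\mu_v\log\theta_v$, by the rearrangement inequality and because the $\mu_v$ are distinct. So $\pi_m$ tends to the uniform distribution on $\Gamma$ as $L\to\infty$.

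Fix times $t_1,\ldots,t_r$ and a continuous function $\psi:\RR^r\to[0,1]$. For $\bm k\in\{0,\ldots,n\}^L$, let $\E_{\bm k}$ denote expectation given the schedule that consists of three phases:
\begin{enumerate}
\item $KL+1$ full slots;
\item $L$ slots in which $k_1,\ldots,k_L$ packets are generated;
\item $\lceil L\max_it_i\rceil$ full slots.
\end{enumerate}
Color red the packets generated in the third phase, measure $R_L$ from the start of that phase, and let $\Psi=\psi(R_L(t_1),\ldots,R_L(t_r))$. Since $\Psi$ is a function of the log, the number
\[
S_L=\sum_{\bm k}\alpha_{\bm k}\,\E_{\bm k}[\Psi],
\]
with the coefficients of Lemma~\ref{lem:signed}, is the same for the two networks. We compute its limit.

Let $B$ be the event that some queue has size at most $L$ at the end of the first phase. Since $L\le KLc_v/2$, \eqref{eq:growth} and Hoeffding's inequality show that, given the schedule, $B$ has probability at most
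\[
\sum_v\exp\Big(-\frac{KLc_v^2}{2n^2}\Big)\le ne^{-(C_0+1)L}.
\]
Sample in advance a destination for every sensor in every slot of the second phase. Let $X$ be the queue vector at the end of the first phase plus the net effect of all these $nL$ transmissions. The law of $(X,\one_B)$ does not depend on $\bm k$, and this pair is independent of the vector $Y_{\bm k}$ generated in the second phase. By the law of large numbers, $X/L\to Kc+(c-\one)=\zeta$ in probability. Outside $B$ every sensor does transmit in every slot of the second phase, so the third phase starts from $X+Y_{\bm k}$.

Let $h_L(x)$ be the expectation of $\Psi$ when the third phase starts from $x$. Discarding $B$ changes $S_L$ by at most $e^{C_0L}\cdot ne^{-(C_0+1)L}=ne^{-L}$. So, by~\eqref{eq:signed},
\[
S_L=\sum_{\bm k}\alpha_{\bm k}\E[\one_{B^c}h_L(X+Y_{\bm k})]+o(1)
=\sum_\sigma\pi_m(\sigma)\E[\one_{B^c}h_L(X+\sigma m)]+o(1).
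\]
The last sum has no large coefficients, and $(X+\sigma m)/L\to\zeta+\sigma\mu$ in probability. Applying Lemma~\ref{lem:fluid} and bounded convergence in both networks, we obtain
\begin{equation}
\label{eq:atoms}
\sum_{\sigma\in\Gamma}\psi\big((F(\zeta+\sigma\mu,t_i))_{i\le r}\big)=\sum_{\sigma\in\Gamma}\psi\big((F'(\zeta'+\sigma\mu,t_i))_{i\le r}\big).
\end{equation}

Suppose that the function $F(\zeta+\mu,\cdot)$ differs from $F'(\zeta'+\sigma\mu,\cdot)$ for every $\sigma\in\Gamma$. Choose the times $t_i$ so that they witness all these differences. Then we can choose $\psi$ so that the term of the identity on the left of~\eqref{eq:atoms} is $1$ and every term on the right is $0$, a contradiction. Hence $\Delta$ is the union of the finitely many sets
\[
\{\mu\in\Delta:F(\zeta+\mu,\cdot)=F'(\zeta'+\sigma\mu,\cdot)\},\qquad\sigma\in\Gamma.
\]
They are closed in $\Delta$, so one of them contains a non-empty open set $O$. For the corresponding $\sigma$, give sensor $v$ of the second network the new name $\sigma(v)$. This preserves the rates and yields~\eqref{eq:match}.
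\end{proof}

\section{Recovering the routing matrix}
\label{sec:recover}
We now compute the response $F$ for each discipline, and show that~\eqref{eq:match} forces $P=P'$. For a word $\omega=u_1\cdots u_k$ in the alphabet $U$, with $k\ge1$, let
\[
W(\omega)=P[u_1,u_2]\cdots P[u_{k-1},u_k]\,b_{u_k}.
\]
Let $d(v)$ be the number of edges on a shortest path from $v$ to the sink. A \emph{geodesic} from $v$ is the word formed by the $d(v)$ sensors on such a path.

In the two proofs of Lemma~\ref{lem:fluid} we fix a horizon $T$. Error terms $o(\cdot)$ are meant in probability, uniformly over the slots $j\le TL$ or the times $t\le T$. We use the fact that a martingale started at $0$ with bounded increments is $o(L)$ in this sense, by Doob's inequality. For large $L$ all queues are initially non-empty, so $Q_j(v)\ge x_v$ and every sensor transmits in every slot.

\subsection{Random order}
\begin{proof}[Proof of Lemma~\ref{lem:fluid} for random order]
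As in~\eqref{eq:growth}, $Q_j(v)=L\xi_v+c_vj+o(L)$. Let $r_j(v)$ be the number of red packets at $v$ after $j$ slots. Sensor $u$ next sends a red packet with probability $r_j(u)/Q_j(u)$, so the conditional mean of $r_{j+1}(v)-r_j(v)$ is
\[
1+\sum_u\frac{r_j(u)}{Q_j(u)}\,(P-I)[u,v].
\]
Since $r_j(u)\le Q_j(u)$, replacing the denominators by $L\xi_u+c_uj$ changes this by $o(1)$. The increments of $r_j$ are bounded. Hence $r_{\lfloor tL\rfloor}/L$ satisfies, up to an error $o(1)$, the integral form of the linear system
\begin{equation}
\label{eq:ode}
\dot\rho=\one+\gamma\,(P-I),\qquad \gamma_v(t)=\frac{\rho_v(t)}{\xi_v+c_vt},\qquad\rho(0)=0,
\end{equation}
written for row vectors. By Gronwall's inequality it converges to $\rho$. This is the standard argument of Kurtz~\cite{Kurtz}. As $n$ red packets are generated in each slot, the lemma holds with $F(\xi,t)=nt-\sum_v\rho_v(t)$, which is continuous in $(\xi,t)$.
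\end{proof}

By~\eqref{eq:ode} we have $\partial_tF=\sum_v\gamma_vb_v$. Put $y_v=1/\xi_v$ and $M_k=P-I-k\operatorname{diag}(c)$. At $t=0$ we have $\gamma=0$ and $\dot\gamma=y$. For $k\ge2$, differentiating $\rho_v=(\xi_v+c_vt)\gamma_v$ a total of $k$ times at $t=0$ gives
\[
\xi_v\gamma_v^{(k)}+kc_v\gamma_v^{(k-1)}=\big(\gamma^{(k-1)}(P-I)\big)_v,
\qquad\text{that is,}\qquad \gamma^{(k)}=\gamma^{(k-1)}M_k\operatorname{diag}(y).
\]
So, for $k\geq 1$, the derivative $\partial_t^{k+1}F(\xi,0)$ equals the polynomial
\begin{equation}
\label{eq:pk}
p_k(y)=\sum_{u_1\cdots u_k}M_2[u_1,u_2]\,M_3[u_2,u_3]\cdots M_k[u_{k-1},u_k]\;b_{u_k}\;y_{u_1}\cdots y_{u_k}.
\end{equation}
Off the diagonal, $M_k$ agrees with $P$. A word can therefore contribute to~\eqref{eq:pk} only if it is a walk in $G$, possibly with pauses, that ends at a neighbor of the sink. The variables commute, so $p_k$ does not show the order in which the sensors are visited. The pauses will let us recover enough of it.

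\begin{lemma}
\label{lem:random}
Under random order, \eqref{eq:match} implies $P=P'$.
\end{lemma}
\begin{proof}
A contributing word that contains $v$ has length at least $d(v)$, with equality only if it is a geodesic from $v$. Distinct geodesics $\omega$ give distinct monomials, and their coefficients are $W(\omega)>0$. Thus $d(v)$ is the least $k$ for which $y_v$ occurs in $p_k$. It follows that the polynomials $p_k$ determine all distances, all geodesics, and the values of $W$ on geodesics.

By~\eqref{eq:match}, for every $k$,
\[
p_k\Big(\frac1{\zeta_1+\mu_1},\ldots,\frac1{\zeta_n+\mu_n}\Big)=p'_k\Big(\frac1{\zeta'_1+\mu_1},\ldots,\frac1{\zeta'_n+\mu_n}\Big)
\]
on $O$, and hence as rational functions of $\mu$. Take $k=d(v)$ and fix generic values of the coordinates other than $\mu_v$. The left side then has a pole at $\mu_v=-\zeta_v$, while the only possible pole of the right side is at $\mu_v=-\zeta'_v$. So $\zeta=\zeta'$. It follows that $c=c'$ and that $p_k=p'_k$ for all $k$. It remains to compute $P$ from $c$ and the polynomials $p_k$.

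Fix a sensor $v$, put $d=d(v)$, and choose a shortest path $v,v_1,\ldots,v_d=\sink$. Let $g$ be a non-constant monomial in the variables $y_u$ with $d(u)\ge d$. Denote by $[g]$ the coefficient of $g\,y_{v_1}\cdots y_{v_{d-1}}$ in the polynomial $p_k$ of that degree, divided by $W(v_1\cdots v_{d-1})$. When $d=1$ the divisor is taken to be $1$. The numbers $[g]$ are determined by the polynomials.

Consider a word that contributes to this coefficient. After its last letter from $g$ it must pass through each of the distances $d-1,\ldots,1$. So it consists of the letters of $g$ in some order, followed by $v_1\cdots v_{d-1}$. With $\kappa_u=1-P[u,u]+2c_u$ we have $M_2[u,u]=-\kappa_u$ and $M_3[u,u]=-\kappa_u-c_u$. Therefore
\[
[y_u]=P_w[u,v_1],\qquad [y_v]>0,\qquad [y_v^2]=-\kappa_v[y_v].
\]
Applying this to every sensor $v$ determines all the numbers $\kappa_v$, and with them the diagonal of $P$.

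Now let $u\ne v$ satisfy $d(u)\ge d(v)$, and write $p=P[u,v]$ and $q=P[v,u]$. Summing over the orderings of the letters gives
\begin{align}
[y_uy_v]&=p\,[y_v]+q\,[y_u],\label{eq:c1}\\
[y_uy_v^2]&=-\kappa_v[y_uy_v]+p\,(q-c_v)\,[y_v],\label{eq:c2}\\
[y_u^2y_v]&=-\kappa_u[y_uy_v]+q\,(p-c_u)\,[y_u].\label{eq:c3}
\end{align}
For instance, in~\eqref{eq:c2} the orderings $uvv$, $vuv$ and $vvu$ contribute $-p(\kappa_v+c_v)[y_v]$, $qp\,[y_v]$ and $-\kappa_vq\,[y_u]$, respectively.

Suppose first that $[y_u]=0$. Then~\eqref{eq:c1} determines $p$. If $p=0$ then $q=0$, because $G$ is undirected. Otherwise~\eqref{eq:c2} determines $q$.

Suppose next that $[y_u]>0$. Then~\eqref{eq:c2} and~\eqref{eq:c3} determine $p(q-c_v)$ and $q(p-c_u)$, and hence their difference $c_uq-c_vp$. Together with~\eqref{eq:c1} this is a linear system for $(p,q)$ with determinant $c_u[y_v]+c_v[y_u]>0$.

Every pair of sensors can be ordered so that $d(u)\ge d(v)$, so all of $P$ is determined.
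\end{proof}

\subsection{First-in-first-out}
Put $a_v=1+c_v>1$. For a word $\omega=u_1\cdots u_k$ define a number $a(\omega)$ and a vector $\ell_\omega\in\RR^n$ by
\[
a(\omega)=\prod_{j=1}^ka_{u_j},\qquad \ell_\omega(v)=\sum_{j:\,u_j=v}\ \prod_{i>j}a_{u_i}.
\]

\begin{proof}[Proof of Lemma~\ref{lem:fluid} for FIFO]
Let $D_v(j)$ be the number of red packets sent by $v$ in the first $j$ slots. During these slots $a_vj+o(L)$ packets join the queue at $v$, and $j+\sum_uP[u,v]D_u(j)+o(L)$ of them are red. In both statements the error is a martingale with bounded increments.

The first $j$ packets sent by $v$ are initial packets followed by the first $(j-x_v)^+$ packets to join its queue. Up to $o(L)$ packets, the latter are those that joined during the first $(j-x_v)^+/a_v$ slots. So, with $\bar D_v(t)=D_v(\lfloor tL\rfloor)/L$ and $\phi_v(t)=(t-\xi_v)^+/a_v$,
\[
\bar D_v(t)=\phi_v(t)+\sum_uP[u,v]\,\bar D_u(\phi_v(t))+o(1),\qquad R_L(t)=\sum_vb_v\bar D_v(t)+o(1).
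\]
Substitute the first relation repeatedly into the second. Since $\phi_v(t)\le(t-\min_u\xi_u)^+$ and $\bar D_u(0)=0$, this stops after a number of steps that does not depend on $L$. For $\omega=u_1\cdots u_k$ we have $\phi_{u_1}\circ\cdots\circ\phi_{u_k}(t)=(t-\ell_\omega\cdot\xi)^+/a(\omega)$. Hence the lemma holds with
\begin{equation}
\label{eq:fifo}
F(\xi,t)=\sum_\omega\frac{W(\omega)}{a(\omega)}\,(t-\ell_\omega\cdot\xi)^+ .
\end{equation}
The sum is locally finite, since $\ell_\omega\cdot\xi\ge k\min_u\xi_u$, and so $F$ is continuous.
\end{proof}

Each route to the sink thus produces a corner in the graph of $F(\xi,\cdot)$. The next claim provides enough routes that can be recognized from their vectors.

\begin{claim}
\label{clm:decode}
Let $\omega=u_1\cdots u_k$, where $u_2,\ldots,u_k$ are distinct. If $\tilde\omega$ is any word with $\ell_{\tilde\omega}=\ell_\omega$, then $\tilde\omega=\omega$.
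\end{claim}
\begin{proof}
In any word, associate with position $j$ the interval $[\prod_{i>j}a_{u_i},\prod_{i\ge j}a_{u_i}]$. These intervals tile $[1,a(\omega)]$. The left endpoints of the intervals of a letter $v$ sum to $\ell_\omega(v)$, and their lengths sum to $c_v\ell_\omega(v)$. So $a(\omega)=1+c\cdot\ell_\omega$. Consequently $\omega$ and $\tilde\omega$ use the same set of letters, and $a(\tilde\omega)=a(\omega)$.

If $u_1$ occurs twice in $\omega$, then $\ell_\omega(u_1)>a(\omega)/a_{u_1}$. A single occurrence of $u_1$ in $\tilde\omega$ contributes at most $a(\omega)/a_{u_1}$, so $u_1$ occurs at least twice in $\tilde\omega$. In all cases, then, every letter occurs at least as often in $\tilde\omega$ as in $\omega$. Since $a(\tilde\omega)=a(\omega)$ and all $a_v>1$, it occurs exactly as often. A letter $v$ that occurs once has the interval $[\ell_\omega(v),a_v\ell_\omega(v)]$ in both words. Any remaining gap is filled by copies of $u_1$, whose number is fixed by the endpoints of the gap. So the two words coincide.
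\end{proof}

\begin{lemma}
\label{lem:fifo}
Under FIFO, \eqref{eq:match} implies $P=P'$.
\end{lemma}
\begin{proof}
Each word $\omega$ defines the affine function $\mu\mapsto\ell_\omega\cdot(\zeta+\mu)$ in the first network and $\mu\mapsto\ell'_\omega\cdot(\zeta'+\mu)$ in the second. There are countably many of these functions, so we can choose $\mu\in O$ at which distinct ones take distinct values. Compare the changes of slope in $t$ on the two sides of~\eqref{eq:match}, using~\eqref{eq:fifo}. For every affine function, we find that the sum of $W(\omega)/a(\omega)$ over the words that define it in the first network equals the corresponding sum in the second.

In particular, if $W(\omega)>0$, then the affine function of $\omega$ is also defined by some word in the second network. Comparing linear and constant parts gives $\ell_\omega\cdot\zeta=\ell_\omega\cdot\zeta'$. Choose one geodesic from each sensor of the first network. When the sensors are ordered by distance, the vectors of these geodesics form a triangular matrix with positive diagonal. Hence $\zeta=\zeta'$, and so $c=c'$.

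The two networks therefore have the same $a(\omega)$ and $\ell_\omega$ for all $\omega$. By Claim~\ref{clm:decode}, $W(\omega)=W'(\omega)$ for every word whose letters after the first are distinct. Given $u,v\in U$, let $\omega$ be a geodesic from $v$ in the first network. Then
\[
P[u,v]=\frac{W(u\omega)}{W(\omega)}=\frac{W'(u\omega)}{W'(\omega)}=P'[u,v].\qedhere
\]
\end{proof}

\subsection{Identifying the network}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
The dynamics depend only on $(P,\lambda)$, and the log does not mention the names of the sensors. So equivalent networks have logs with the same law.

Conversely, suppose that the laws agree. By Lemma~\ref{lem:lone} we can match the lone sensors by their rates and delete them. Their rows and columns of the routing matrix are zero. By Lemma~\ref{lem:input} the same number of sensors remains in the two networks. If that number is positive, Proposition~\ref{pro:match} gives a rate-preserving bijection between them under which~\eqref{eq:match} holds. By Lemma~\ref{lem:random} or Lemma~\ref{lem:fifo}, this bijection also preserves the routing matrix.
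\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
\emph{(1).} The empty state can be reached from every state, since with positive probability nothing is generated while all packets follow shortest paths to the sink. An ergodic chain therefore returns to it infinitely often. The network is empty at the end of slot $t$ exactly when $N(s,t')=0$ for all $s\le t<t'$, so the return times can be read from the log. They cut the log into i.i.d.\ pieces with values in a countable set. The empirical distribution of the pieces converges almost surely to their common law. That law determines the law of the log, and Theorem~\ref{thm:main} applies.

\emph{(2).} For a fixed number of sensors, the probability of any given value of $\cN_T$ is a fixed polynomial in the entries of $P$ and $\lambda$. Fix the sizes $n_1,n_2\le n$ of two networks. Let $\mathcal I_T$ be the ideal of $\RR[P,\lambda,P',\lambda']$ generated by the differences of the corresponding probabilities for $\cN_1,\ldots,\cN_T$. By Hilbert's basis theorem the chain $\mathcal I_1\subseteq\mathcal I_2\subseteq\cdots$ is constant from some index on. Let $T(n)$ be the largest of these indices over the choices of $n_1$ and $n_2$. If the laws of $\cN_{T(n)}$ agree, then the laws of $\cN_T$ agree for all $T$, and Theorem~\ref{thm:main} applies.
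\end{proof}

\section{Limits of identification}
\label{sec:limits}
The proof of Theorem~\ref{thm:main} relies on rare periods of heavy congestion. We now show that, in the worst case, some congestion is necessary. We use the graphs of Cai, F\"urer and Immerman~\cite{CFI}, which have been used in a similar way to limit the power of spectral invariants built from a fixed number of particles~\cite{AIP,Smith}. These graphs cannot be distinguished in counting logic with a number of variables linear in their size. We state this in the equivalent form given by Hella's bijective game~\cite{Hella}.

\begin{lemma}[Cai, F\"urer and Immerman~\cite{CFI}; Hella~\cite{Hella}]
\label{lem:cfi}
There is an $\varepsilon>0$ such that for infinitely many $n$ there are non-isomorphic vertex-colored simple graphs $H$ and $H'$, with $n$ vertices and maximum degree $3$, an integer $k\ge\varepsilon n$, and a family $\mathcal S$ with the following properties. Its members are pairs $(\bar u,\bar u')$ of tuples of vertices of $H$ and $H'$, of equal length at most $k+1$.
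\begin{enumerate}
\item $\mathcal S$ contains the pair of empty tuples, and is closed under deleting or permuting the same coordinates in both tuples.
\item For $(\bar u,\bar u')\in\mathcal S$, the vertices $u_i$ and $u'_i$ have the same color, $u_i=u_j$ if and only if $u'_i=u'_j$, and $u_i\sim u_j$ if and only if $u'_i\sim u'_j$.
\item For $(\bar u,\bar u')\in\mathcal S$ of length at most $k$, there is a bijection $f:V(H)\to V(H')$ such that $(\bar uv,\bar u'f(v))\in\mathcal S$ for every vertex $v$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Add to each of $H$ and $H'$ a sink adjacent to all vertices, and give all edges weight $1$. The bijection for the empty tuples shows that each color class has the same size in both graphs. Assign distinct numbers in $[1,2]$ to the colors, and let the rate of a sensor be proportional to the number of its color, with $\sum_v\lambda_v=1/16$. The rates then lie in the stated interval. An equivalence of the networks would be a color-preserving isomorphism from $H$ to $H'$, so there is none.

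Let $Z_t$ be the total number of packets at the end of slot $t$. A non-empty network makes at least one transmission, which goes to the sink with probability at least $1/4$. Also $\E[2^{A_t}]\le e^{1/16}\le16/15$. Hence, in either network,
\[
\E\big[2^{Z_t}\mid Q_{t-1}\big]\le\frac{16}{15}\Big(\frac78\,2^{Z_{t-1}}+\frac18\Big).
\]
On the states reachable from the empty state, the chain is irreducible and aperiodic. So it is ergodic, by Foster's criterion. By induction we also get $\E[2^{Z_t}]\le2$ for all $t$. Thus the probability that $Z_t>k$ for some $t\le T$ is at most $T2^{-k}$.

It remains to couple the two processes so that their logs agree until the number of packets first exceeds $k$. We use the same set of packets in both, and keep the pair formed by their two lists of positions in $\mathcal S$. Give each packet a fresh uniform mark in each slot, shared by the two processes. Use the marks to select packets under random order, and to break ties under FIFO. By property~2, two packets share a queue in one network exactly when they do in the other. So, by induction over the slots, the same packets are selected in both networks.

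Move the selected packets one at a time. Suppose that a packet is at $u$ in the first network and at $u'$ in the second, and let $f$ be the bijection for the current lists. By property~2, $f$ maps the neighbors of $u$ in $H$ onto the neighbors of $u'$ in $H'$. Extend $f$ by mapping sink to sink. Choose a uniform neighbor $v$ of $u$, and send the packet to $v$ and to $f(v)$, respectively. Both moves have the correct law, and the lists remain in $\mathcal S$ by properties~1 and~3. The packet is collected in both networks or in neither.

Finally, generate the same binomial number of packets in corresponding color classes. If the total number of packets would now exceed $k$, abandon the coupling. Otherwise place the new packets one at a time. In the first network, a new packet goes to a uniform sensor $v$ among those of its color that have not yet generated in this slot. In the second it goes to $f(v)$, where $f$ is the bijection for the current lists. By property~2, $f(v)$ is uniform on the corresponding set.

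The arrays $\cN_T$ therefore agree except with probability $T2^{-k}\le T2^{-\varepsilon n}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:needed}]
\emph{(1).} Let the only source $v$ be joined to the sink by an edge of weight $1$. In the first network attach one leaf to $v$ by an edge of weight $2$. In the second attach two leaves by edges of weight $1$. A leaf receives at most one packet per slot and returns it in the next slot. In both networks, therefore, a packet sent by $v$ is collected with probability $1/3$, and otherwise rejoins the queue at $v$ in the next slot. The logs have the same law.

\emph{(2).} Take a single sensor of rate $\lambda$, with a self-loop whose weight makes the exit probability $b$ lie in $(\lambda,1)$. The queue size is an ergodic birth-and-death chain, and so it is reversible in stationarity. Time reversal exchanges the slots that have only a generation with those that have only a collection. A slot with both or with neither leaves the state unchanged and keeps its type. Hence the collections form a Bernoulli process of rate $\lambda$, whatever the value of $b$. This is the discrete-time form of Burke's theorem~\cite{HB}. Two different values of $b$ give the required networks.
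\end{proof}

\section{The connection to Laplacian systems and some open directions}
\label{sec:concl}
Suppose that the network is fully sensing and that $G-\sink$ is connected. By Theorem~\ref{thm:main}, the law of the log determines the Laplacian of $G$ up to a scalar and a renaming of the sensors. It therefore determines all effective resistances up to that scalar. In the ergodic regime it also determines the occupancy vector $\bm\eta$ of~\cite{GBV}, which solves $\bm\eta^T(I-P)=\lambda^T$ and which the solver of~\cite{GB} estimates by taking measurements at every node. This is a statement about information, and it does not give an efficient algorithm. Theorem~\ref{thm:lower} shows that no method can identify all such networks from polynomially many slots.

Three questions remain open. First, our proof gives no explicit bound on $T(n)$, and so no upper bound to set against Theorem~\ref{thm:lower}. Second, we do not know what can be identified when some sensors only relay. The example in Proposition~\ref{pro:needed} uses relays at which no packet ever waits, and it is natural to ask whether such relays are the only obstruction. Third, our example showing that time stamps are needed has a self-loop. On simple graphs, the numbers of packets collected per slot might already determine the network.

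\end{document}
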